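\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Unif}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{How One Change of Variables Explains\\ the Paradox of Apparent Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accurate classifier of high dimensional data can withstand large random perturbations while failing under small, deliberately chosen ones. Sutton, Zhou, Tyukin, Gorban, Bastounis and Higham proved this for data drawn from two overlapping balls. We give a simpler proof, in which a single affine substitution is applied to the density of the noisy data point. It needs no estimate of spherical caps, no splitting of the error event and no auxiliary threshold. The same inequality gives accuracy, susceptibility to attack and robustness to noise. It halves the original bound on the probability of an error under noise, and the resulting prefactor is optimal. We also shorten the proofs for Lipschitz decision surfaces and for classes with no margin. In the latter case we find the exact limiting probability of a label change, which shows that two of the original constants need correcting.
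\end{abstract}

\section{Introduction}

Small, carefully chosen changes to an input can overturn the prediction of a neural network~\cite{szegedy}, although much larger random changes often leave it intact. Sutton et al.~\cite{sutton} call this the \emph{paradox of apparent stability}. In their model, two classes occupy unit balls in $\Real^n$ whose centres are $2\epsilon$ apart. Each class has density at most $A$ times the uniform density, and the decision surface is the plane midway between the centres. For fixed $A$ and $\epsilon>0$, each of the following holds except with a probability that is exponentially small in $n$.
\begin{description}
\item[Accuracy:] A sampled point receives its true label.
\item[Vulnerability:] An attack of any fixed size greater than $\epsilon$ gives it the wrong label.
\item[Apparent stability:] It still receives its true label after the addition of uniform noise from a ball of any fixed radius $\delta$.
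\end{description}
The third property is the main theorem~\cite[Theorem~6]{sutton}.\footnote{Statements and theorem numbers from~\cite{sutton} refer to its arXiv version.} For $\delta>\epsilon\ge0$, it bounds the probability of an error under noise by
\begin{equation}\label{eq:original}
A\Big(1-\Big(\frac{\epsilon}{1+\delta}\Big)^2\Big)^{n/2}.
\end{equation}

The original proof treats the data and the noise separately. It cuts a double integral at a variable level, bounds each piece by a lemma on spherical caps, and then chooses the level to balance the two bounds. We work with the sum of the data and the noise. Its density is dominated by a function which decreases away from the centre of the class, because two balls overlap less as they move apart. One substitution then compares the region of error with a half-space through that centre. The factor multiplying $A$ in~\eqref{eq:original} is the Jacobian of this substitution. The full argument, in Appendix~\ref{app:tail}, uses no result from~\cite{sutton} and no concentration theorem.

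After fixing notation in Section~\ref{sec:notation}, we state the main results in Section~\ref{sec:main} and turn to vanishing margins in Section~\ref{sec:margins}. Section~\ref{sec:discussion} compares the argument with earlier ones, and Section~\ref{sec:conclusion} sums up. The appendices contain the proofs.

\section{Notation}\label{sec:notation}

The dimension $n\ge1$ is arbitrary, and our conventions are these:
\begin{itemize}
\item $x\cdot y$ and $\|x\|$ are the Euclidean inner product and norm, and $\mathbf e_1=(1,0,\dots,0)$;
\item $\Ball_r(c)$ is the open ball in $\Real^n$ of radius $r$ about $c$, and $\Ball_r=\Ball_r(0)$;
\item $\Unif(S)$ is the uniform distribution on $S$, and $s\sim\Unif(\Ball_0)$ means that $s=0$;
\item $a_+=\max\{a,0\}$, and $\beta_n(\tau)=(1-\tau^2)_+^{n/2}$ for $\tau\ge0$;
\item $\Phi$ is the standard normal distribution function.
\end{itemize}
The noise $s$ is always independent of the data and their labels.

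\section{One inequality accounts for the paradox}\label{sec:main}

\subsection{A noisy sample rarely travels far in a given direction}

We assume the same form of smeared absolute continuity (SmAC)~\cite{gorban2018} as in~\cite[Definition~3]{sutton}.

\begin{definition}[SmAC with bounded density]
A random point of $\Real^n$ is \emph{SmAC with parameters $(A,c,r)$}, where $r>0$, if it has a density bounded almost everywhere by $A$ times the density of $\Unif(\Ball_r(c))$.
\end{definition}

\begin{theorem}[Noisy samples stay near every equator]\label{thm:tail}
Let $x$ be SmAC with parameters $(A,c,r)$, and let $s\sim\Unif(\Ball_\delta)$ with $\delta\ge0$. For every unit vector $\nu$ and every $t\ge0$,
\[
P\big((x+s-c)\cdot\nu\ge t\big)\le\frac A2\,\beta_n\Big(\frac{t}{r+\delta}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tail}. Applied to a uniformly distributed point with nothing added, the theorem says that
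\begin{equation}\label{eq:fixed}
P(s\cdot\nu\ge t)\le\tfrac12\beta_n(t/\delta)
\qquad\text{for } s\sim\Unif(\Ball_\delta),\ \delta>0,\ t\ge0.
\end{equation}
This is the familiar cap bound, and it is also the result for a fixed data point in~\cite[Theorem~1]{sutton}.

\subsection{The two balls model follows directly}

Let $\epsilon\ge0$. Draw a label $\ell$ uniformly from $\{0,1\}$ and put $\nu_\ell=(1-2\ell)\mathbf e_1$. Given $\ell$, let $x$ be SmAC with parameters $(A,-\epsilon\nu_\ell,r)$. The classifier is
\begin{equation}\label{eq:classifier}
f(y)=\begin{cases}0&\text{if }y_1<0,\\1&\text{if }y_1\ge0.\end{cases}
\end{equation}
The model in the introduction has $r=1$. Appendix~\ref{app:balls} reads off each of the following bounds from Theorem~\ref{thm:tail}.

\begin{theorem}[The paradox of apparent stability]\label{thm:main}
The following bounds hold conditionally on either label, and hence also unconditionally.
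\begin{enumerate}
\item[(a)] \emph{Accuracy.} We have $P(f(x)=\ell)\ge1-\frac A2\beta_n(\epsilon/r)$.
\item[(b)] \emph{Vulnerability.} For $\delta\ge\epsilon$,
\[
P\big(f(x+\delta\nu_\ell)\ne\ell\big)\ge1-\frac A2\,\beta_n\Big(\frac{\delta-\epsilon}{r}\Big).
\]
\item[(c)] \emph{Apparent stability.} For $\delta\ge0$ and $s\sim\Unif(\Ball_\delta)$,
\[
P\big(f(x+s)\ne\ell\big)\le\frac A2\,\beta_n\Big(\frac{\epsilon}{r+\delta}\Big).
\]
\item[(d)] \emph{Universality.} Let $\gamma>0$, and let $x,z$ be independent samples from class $\ell$. With probability at least $1-A\beta_n(\gamma/(2r))$, every $a\in\Real^n$ with $(z+a)\cdot\nu_\ell>\gamma$ satisfies $f(x+a)\ne\ell$.
\end{enumerate}
\end{theorem}

For $r=1$, part (c) gives half of~\eqref{eq:original}, and it no longer requires $\delta>\epsilon$. The factor $\frac12$ cannot be reduced, since equality holds when $A=1$ and $\epsilon=0$. Parts (a) and (b) give Theorems~4 and~5 of~\cite{sutton}, and general $r$ gives Corollaries~10, 12 and~15 there. Part (d) implies the bound $(1-A\beta_n(\gamma/2))_+^2$ of its Theorem~8. The positive part is omitted there, but without it the square can exceed one.

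\subsection{Curved decision surfaces need no tangent cones}

The general model of~\cite{sutton} allows $x$ to have any distribution. Fix a point $w$ and a unit vector $\nu$, and let $h(x)=(x-w)\cdot\nu$. Let $\phi$ be a real function on the plane $\{h=0\}$ with Lipschitz constant $L\ge0$, and set
\[
\psi(x)=\phi\big(x-h(x)\nu\big),\qquad d(x)=h(x)-\psi(x),\qquad \kappa=\sqrt{1+L^2}.
\]
In this subsection $f(x)=0$ when $d(x)\le0$, and $f(x)=1$ otherwise.

\begin{theorem}[Errors under noise for a Lipschitz surface]\label{thm:general}
Let $\delta>0$, $s\sim\Unif(\Ball_\delta)$ and $\min\{L,1\}\delta\le t\le\delta$. Put $m=\frac12\beta_n(t/\delta-L)$ if $L\le1$, and $m=0$ if $L>1$. Then, for all $\alpha,\gamma\ge0$,
\begin{align*}
P\big(f(x+s)\ne0\big)
&\le P\big(d(x)>-\kappa t\big)+m\,P\big(d(x)\le-\kappa t\big)\\
&\le P\big(|\psi(x)|>\alpha\big)+P\big(h(x)>-\alpha-\kappa t\big)\\
&\qquad+m\Big[P\big(h(x)\le\gamma-t\big)+P\big(|\psi(x)|>\gamma\big)\Big].
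\end{align*}
\end{theorem}

The constant $\kappa$ is written $1/\sin\theta$ in~\cite{sutton}, so taking the infimum over $\alpha$, $\gamma$ and $t$ yields Theorem~14 of that paper. Here the threshold $t$ belongs to the statement, and we keep the original division into points near to and far from the surface. The proof in Appendix~\ref{app:general} replaces the Euclidean distance to the surface, and the tangent cone lemma that controls it, by the Cauchy--Schwarz inequality.

\subsection{Other kinds of noise cost nothing extra}

Call a density \emph{radially decreasing} if it is a non-increasing function of the Euclidean norm. A centred isotropic Gaussian conditioned to lie in $\Ball_\delta$ is an example. The following extension is proved at the end of Appendix~\ref{app:balls}.

\begin{corollary}[Repeated and non-uniform noise]\label{cor:noise}
Theorems~\ref{thm:tail} and~\ref{thm:main}(c) remain true if $s$ is a sum of $k$ independent vectors with radially decreasing densities vanishing outside $\Ball_{\delta_1},\dots,\Ball_{\delta_k}$ respectively, and $\delta=\delta_1+\dots+\delta_k$.
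\end{corollary}

\section{Without a margin, noise reveals the instability}\label{sec:margins}

In the two half-balls model of~\cite{sutton}, class $\ell$ is uniform on
\[
\{y\in\Ball_1(-\epsilon\nu_\ell): y\cdot\nu_\ell<-\epsilon\},
\]
and $f$ is again given by~\eqref{eq:classifier}. These classes are SmAC with $A=2$ and $r=1$, so Theorem~\ref{thm:main}(b) already contains the susceptibility bound~\cite[Theorem~18]{sutton}. For $\delta>0$ and $s\sim\Unif(\Ball_\delta)$, write
\[
p_n(\epsilon,\delta)=P\big(f(x+s)\ne f(x)\big),
\qquad
M(\delta)=\sup_{0<p<1}p\Big(1-\Phi\Big(\frac{\sqrt{2|\log(1-p)|}}{\delta}\Big)\Big).
\]

\begin{theorem}[Label changes with and without a margin]\label{thm:half}
For all $n\ge1$, $\epsilon\ge0$ and $\delta>0$,
\[
p_n(\epsilon,\delta)\le\tfrac12\beta_n(\epsilon/\delta)
\qquad\text{and}\qquad
p_n(0,\delta)\ge\tfrac14\min\{1,\delta\}.
\]
Moreover,
\[
\lim_{n\to\infty}p_n(0,\delta)=\frac{\arctan\delta}{\pi}\ge M(\delta).
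\]
\end{theorem}

The proof is in Appendix~\ref{app:half}. Two constants here differ from those in~\cite{sutton}, and both changes are necessary. Theorem~19 there has $\frac14$ in place of $\frac12$ in the upper bound. The exact limit contradicts this when $\epsilon=0$ and $\delta>1$. Theorem~20 there bounds the limit below by $2M(\delta)$, which tends to $1$ as $\delta\to\infty$, whereas $p_n\le\frac12$. The extra factor enters where that proof divides the volume of a cap by the volume of half the ball. Neither correction affects the qualitative conclusions of~\cite{sutton}.

\section{Discussion and relation to earlier work}\label{sec:discussion}

\subsection{What the substitution removes}

The closest earlier argument is that of~\cite{sutton}, and we know of no other published proof of its main theorem. That argument can be condensed. For $u,v\sim\Unif(\Ball_1)$, the event $u_1+\delta v_1\ge\epsilon$ forces $u_1$ or $v_1$ to be at least $\epsilon/(1+\delta)$, so its probability is at most that of two caps. Even in this form one has to prove the cap bound, divide the margin between data and noise, and take a union bound, which loses a factor of two.

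In our proof, the one use of Pythagoras' theorem that would have bounded a single cap bounds the whole error probability. The only further observation is that two balls overlap less as they separate. This is also why Corollary~\ref{cor:noise} keeps the prefactor $A/2$, where a union bound over the summands would give $(k+1)A/2$.

\subsection{Sources of the ingredients}

Bounding a cap by enclosing it in a smaller ball is classical; see Ball~\cite{ball} and Tkocz~\cite{tkocz}. Gorban and Tyukin~\cite{gorban2017} use the half-ball version in their stochastic separation theorems. Our substitution is that construction, carried over from sets to densities. The monotonicity of the overlap of two balls is a simple case of Anderson's inequality~\cite{anderson}. It is also known that convolution preserves radially decreasing densities; see, for example,~\cite[Proposition~8]{li}. We prove both facts directly.

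The improved constant could alternatively be deduced from the cap bound and Proschan's theorem~\cite{proschan}. That theorem implies that a convex combination of independent copies of a symmetric log-concave variable has tails no larger than those of one copy. Our contribution is the direct proof, which needs neither result. The Gaussian calculation in Appendix~\ref{app:half} goes back to Sheppard~\cite{sheppard}.

\subsection{Random and adversarial perturbations}

The gap of order $\sqrt n$ between robustness to random noise and robustness to attack was studied for linear classifiers in~\cite{fawzi2018}, and for decision surfaces of small curvature in~\cite{fawzi2016}. Those works measure robustness through the size of the perturbation needed to change a label. The models used here, and the joint formulation of the properties in Theorem~\ref{thm:main}, are due to Sutton et al.~\cite{sutton}.

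\section{Conclusion}\label{sec:conclusion}

Adding uniform noise to a uniform ball gives a radially decreasing density on a larger ball, and one substitution bounds the mass that any such density puts beyond a plane. This proves the paradox of apparent stability in the two balls model for every dimension and the full range of parameters, with the best possible prefactor. The exponential rate is the one obtained in~\cite{sutton}, and we do not claim that it is optimal.

\begin{thebibliography}{99}

\bibitem{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, R.~Fergus, Intriguing properties of neural networks, arXiv:1312.6199 (2013).

\bibitem{sutton}
O.~J. Sutton, Q.~Zhou, I.~Y. Tyukin, A.~N. Gorban, A.~Bastounis, D.~J. Higham, How adversarial attacks can disrupt seemingly stable accurate classifiers, Neural Networks 180 (2024) 106711; arXiv:2309.03665.

\bibitem{gorban2018}
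A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, I.~Y. Tyukin, Correction of AI systems by linear discriminants: Probabilistic foundations, Information Sciences 466 (2018) 303--322.

\bibitem{ball}
K.~Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publications 31, Cambridge University Press, 1997, pp.~1--58.

\bibitem{tkocz}
T.~Tkocz, An upper bound for spherical caps, American Mathematical Monthly 119 (2012) 606--607.

\bibitem{gorban2017}
A.~N. Gorban, I.~Y. Tyukin, Stochastic separation theorems, Neural Networks 94 (2017) 255--259.

\bibitem{anderson}
T.~W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proceedings of the American Mathematical Society 6 (1955) 170--176.

\bibitem{li}
J.~Li, A.~Marsiglietti, J.~Melbourne, Further investigations of R\'enyi entropy power inequalities and an entropic characterization of $s$-concave densities, arXiv:1901.10616 (2019).

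\bibitem{proschan}
F.~Proschan, Peakedness of distributions of convex combinations, Annals of Mathematical Statistics 36 (1965) 1703--1706.

\bibitem{sheppard}
W.~F. Sheppard, On the application of the theory of error to cases of normal distribution and normal correlation, Philosophical Transactions of the Royal Society A 192 (1899) 101--167.

\bibitem{fawzi2018}
A.~Fawzi, O.~Fawzi, P.~Frossard, Analysis of classifiers' robustness to adversarial perturbations, Machine Learning 107 (2018) 481--508.

\bibitem{fawzi2016}
A.~Fawzi, S.-M. Moosavi-Dezfooli, P.~Frossard, Robustness of classifiers: from adversarial to random noise, Advances in Neural Information Processing Systems 29 (2016); arXiv:1608.08967.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Put $R=r+\delta$, and let $q$ be the density of $u+s$, where $u\sim\Unif(\Ball_r)$ is independent of $s$. By the SmAC condition, $x+s-c$ has density at most $Aq$. The function $q$ vanishes outside $\Ball_R$ and is radially decreasing. This is clear for $\delta=0$. For $\delta>0$, $q(y)$ is proportional to the volume of $\Ball_r\cap\Ball_\delta(y)$. Each line parallel to $y$ meets these balls in intervals of fixed lengths with midpoints $\|y\|$ apart, and their overlap cannot grow with $\|y\|$.

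We may assume that $t<R$, since otherwise the probability is zero. Let $\lambda=\sqrt{1-t^2/R^2}$. The substitution
\[
y=t\nu+\lambda z
\]
maps the half-space $z\cdot\nu\ge0$ onto the half-space $y\cdot\nu\ge t$, and for such $z$,
\[
\|y\|^2\ge t^2+\lambda^2\|z\|^2=(1-\lambda^2)R^2+\lambda^2\|z\|^2.
\]
The right side is a weighted average of $R^2$ and $\|z\|^2$. Thus $\|y\|\ge R$ or $\|y\|\ge\|z\|$, and either way $q(y)\le q(z)$. Since $q$ is an even probability density,
\[
P\big((x+s-c)\cdot\nu\ge t\big)
\le A\int_{y\cdot\nu\ge t}q(y)\,dy
\le A\lambda^n\int_{z\cdot\nu\ge0}q(z)\,dz
=\frac A2\lambda^n.
\]
As $\lambda^n=\beta_n(t/R)$, this is the claim. \qed

\section{Proofs for the two balls model}\label{app:balls}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\ell$, and write $\nu=\nu_\ell$ and $c=-\epsilon\nu$. Then $f(y)=\ell$ when $y\cdot\nu<0$, and $f(y)\ne\ell$ when $y\cdot\nu>0$.

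If $f(x+s)\ne\ell$, then $(x+s-c)\cdot\nu\ge\epsilon$. Theorem~\ref{thm:tail} therefore gives (c), and (a) is the case $\delta=0$.

If $f(x+\delta\nu)=\ell$, then $(x-c)\cdot(-\nu)\ge\delta-\epsilon$. Theorem~\ref{thm:tail} without noise gives (b).

Finally, Theorem~\ref{thm:tail} without noise shows that $(z-c)\cdot\nu<\gamma/2$ and $(x-c)\cdot\nu>-\gamma/2$ both hold with probability at least $1-A\beta_n(\gamma/(2r))$. When they do, $(x+a)\cdot\nu>(z+a)\cdot\nu-\gamma$ for every $a$, which gives (d). \qed

\subsection{Proof of Corollary~\ref{cor:noise}}

The superlevel sets of a radially decreasing density are centred balls, so the density is a mixture of uniform densities on such balls. The convolution of two such uniform densities is radially decreasing, by the first paragraph of Appendix~\ref{app:tail}. Taking mixtures shows the same for any two radially decreasing densities. By induction, the density $q$ of $u+s$ is radially decreasing and vanishes outside $\Ball_{r+\delta}$. The proofs above use no other property of $q$. \qed

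\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $s^\perp=s-(s\cdot\nu)\nu$. The Lipschitz condition gives $d(x+s)\le d(x)+s\cdot\nu+L\|s^\perp\|$. For fixed $x$ with $d(x)\le-\kappa t$, an error therefore requires
\[
s\cdot\nu+L\|s^\perp\|>\kappa t.
\]
If $L>1$, then $t=\delta$ and this is impossible, since the left side is at most $\kappa\|s\|$ by the Cauchy--Schwarz inequality. If $L\le1$, it forces $s\cdot\nu>t-L\delta\ge0$, which has probability at most $m$ by~\eqref{eq:fixed}. Averaging over $x$ proves the first inequality. The second follows from the inclusions
\begin{align*}
\{d>-\kappa t\}&\subset\{|\psi|>\alpha\}\cup\{h>-\alpha-\kappa t\},\\
\{d\le-\kappa t\}&\subset\{|\psi|>\gamma\}\cup\{h\le\gamma-t\},
\end{align*}
which hold because $h=d+\psi$ and $\kappa\ge1$. \qed

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

A point of class $\ell$ can change label only if $s\cdot\nu_\ell\ge\epsilon$, so the upper bound follows from~\eqref{eq:fixed}.

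Now let $\epsilon=0$ and write $s=\delta v$. Then $x$ and $v$ are independent and uniform on $\Ball_1$, and their first coordinates have density proportional to $(1-a^2)^{(n-1)/2}$ on $(-1,1)$. Up to a null event, the label changes exactly when $x_1$ and $v_1$ have opposite signs and $|x_1|<\delta|v_1|$. By symmetry,
\[
p_n(0,\delta)=P(|x_1|<\delta v_1)=\tfrac12\,\mathbb E\,F(\delta|v_1|),
\]
where $F$ is the distribution function of $|x_1|$. On $[0,\infty)$ this function is non-decreasing and concave, with $F(0)=0$, so $F(\delta a)\ge\min\{1,\delta\}F(a)$. Since $\mathbb E\,F(|v_1|)=\frac12$, the lower bound follows.

The density of $\sqrt n\,x_1$ is proportional to $(1-a^2/n)_+^{(n-1)/2}$. For $n\ge2$ this expression is at most $e^{-a^2/4}$, and it converges pointwise to $e^{-a^2/2}$. Dominated convergence, applied also to the normalising constants, gives
\[
\lim_{n\to\infty}p_n(0,\delta)=P(|G|<\delta G')
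\]
for independent standard normal variables $G$ and $G'$. The event is a sector of angle $2\arctan\delta$ in the plane, so by rotational invariance its probability is $(\arctan\delta)/\pi$.

Finally, for $0<p<1$ let $a=\sqrt{2|\log(1-p)|}$. Then $P(|G|<a)\ge P(G^2+G'^2<a^2)=1-e^{-a^2/2}=p$, and hence
\[
P(|G|<\delta G')\ge P(|G|<a)\,P(\delta G'>a)\ge p\big(1-\Phi(a/\delta)\big).
\]
Taking the supremum over $p$ shows that the limit is at least $M(\delta)$. \qed

\end{document}
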